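# Approximation Rates of Shallow Neural Networks: Inverse Theorems, Activation Functions and Log-Concave Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the functions that shallow ReLU$^k$ networks with unrestricted weights approximate in $L^2$ at a prescribed rate $n^{-\alpha}$. The characterization covers every $\alpha>0$ and every dimension $d\ge2$. It holds on the whole ball, on every convex polytope and in Gaussian space. For an arbitrary log-concave measure it holds with an arbitrarily small loss in $\alpha$. It follows from a Bernstein inequality: every network splits into subnetworks of at most $k+2$ neurons, whose norms are controlled by its own norm and width.

The inequality also shows that the activation function can change the required width exponentially. A harmonic polynomial of degree $N$ in two variables needs $2^{N/(2k+2)+o(N)}$ ReLU$^k$ neurons in Gaussian space and $N^{d/(4k+4)+O(1)}$ on the ball, while $2N$ tanh neurons suffice.

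**Keywords:** Shallow neural networks; Approximation classes; Bernstein inequality; Activation functions; Log-concave measures; ReLU$^k$

## 1. Introduction

Let $d\ge2$ and $k\ge0$ be integers, and let $\sigma(t)=\max(0,t)^k$ (the Heaviside function if $k=0$). The shallow ReLU$^k$ networks of width $n$ form the set
$$\Sigma_n=\Big\{\sum_{l=1}^n a_l\,\sigma(\ell_l):\ a_l\in\mathbb R,\ \ell_l:\mathbb R^d\to\mathbb R\text{ affine}\Big\}.$$
No bound is placed on the weights. Let $\nu$ be a probability measure with a log-concave density, and let $\|\cdot\|$ be the norm of $L^2(\nu)$. We call $\nu$ *standard* if it is the uniform measure on the unit ball, the uniform measure on a convex polytope, or the standard Gaussian measure. Put
$$E_n(f)=\inf_{g\in\Sigma_n}\|f-g\|,\qquad \mathcal A^\alpha=\{f\in L^2(\nu):E_n(f)=O(n^{-\alpha})\}.$$

Many sufficient conditions for membership in $\mathcal A^\alpha$ are known [2, 4, 14, 19, 21]. A typical one is due to Siegel and Xu.

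**Theorem A** ([22]). On the unit ball, the Barron-type variation space $\mathcal K_1(\mathbb P_k^d)$ is contained in $\mathcal A^{1/2+(2k+1)/(2d)}$.

Necessary conditions are much scarcer. In one variable, Petrushev obtained them from a matching pair of inequalities.

**Theorem B** ([18]). On an interval, let $0<\beta<k+1$ and $1/\tau=\beta+1/2$. Then $E_n(f)\lesssim n^{-\beta}\|f\|_{B^\beta_{\tau,\tau}}$, and $\|g\|_{B^\beta_{\tau,\tau}}\lesssim n^\beta\|g\|$ for $g\in\Sigma_n$.

In several variables, Bernstein inequalities were recently proved for separated hidden parameters, on the sphere [9, 10] and inside a domain.

**Theorem C** ([11]). Let $\chi$ be a smooth cutoff supported inside a bounded domain. Suppose that the hyperplanes of $g$ meet a fixed region where $\chi$ is bounded below, and that its normalized hidden parameters have antipodal separation $h$. Then $\|\chi g\|_{H^t}\lesssim h^{-t}\|\chi g\|_{L^2}$ for $0<t<k+1/2$.

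The parameters of a near-best network need not be separated, so Theorem C does not describe $\mathcal A^\alpha$. Lu and Huang [13] ask how smoothness, coefficient size and the activation function limit the attainable rates. Two basic questions lie behind theirs.

**Question 1.** Which functions belong to $\mathcal A^\alpha$?

**Question 2.** How much can the width needed for a given function depend on the activation function?

DeVore, Nowak, Parhi and Siegel [6] pose Question 1 for the ball and the cube. They record that no answer is known for any $\alpha>0$ when $d\ge2$, and they stress the role of the boundary; see also [23].

An *atom* is a scalar multiple of a neuron $\sigma(\ell)$ or of
$$\sum_{p=0}^{k+1}(-1)^p\binom{k+1}{p}\sigma(\ell+p\ell'),\qquad \ell,\ell'\text{ affine}.\tag{1}$$
The function (1) is a B-spline across a slab or a double wedge: it vanishes where $\ell$ and $\ell+(k+1)\ell'$ have the same sign. For $\beta>1/2$ and $1/\tau=\beta+1/2$, let $\mathcal W^\beta$ be the space with quasi-norm
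$$\|f\|_{\mathcal W^\beta}=\inf\Big\{\Big(\sum_j\|\psi_j\|^\tau\Big)^{1/\tau}:\ f=\sum_j\psi_j,\ \psi_j\text{ atoms}\Big\}.$$
It takes the place of the Besov space in Theorem B. Constants below may depend on $d,k,\nu$ and fixed exponents, but not on the network or its width.

**Theorem 1.** Let $\beta>k+1$. If $\nu$ is standard, then
$$\|g\|_{\mathcal W^\beta}\le Cn^\beta\|g\|\qquad\text{for all }g\in\Sigma_n .$$
For every log-concave $\nu$ and every $\varepsilon>0$, the same holds with $n^{\beta+\varepsilon}$ in place of $n^\beta$.

This gives an answer to Question 1.

**Theorem 2.** Let $\nu$ be standard, $\alpha>0$ and $f\in L^2(\nu)$.

(i) Fix any $\beta>\max(\alpha,k+1)$. Then $f\in\mathcal A^\alpha$ if and only if
$$\mathcal K(f,t):=\inf_g\big(\|f-g\|+t\|g\|_{\mathcal W^\beta}\big)=O(t^{\alpha/\beta})\qquad(t\to0).$$
That is, $\mathcal A^\alpha=(L^2(\nu),\mathcal W^\beta)_{\alpha/\beta,\infty}$.

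(ii) If $\alpha>k+1$, then $f\in\mathcal A^\alpha$ if and only if $f=\sum_j\psi_j$ with atoms satisfying $\|\psi_j\|=O(j^{-\alpha-1/2})$.

For every log-concave $\nu$ these conditions remain sufficient, and $f\in\mathcal A^\alpha$ implies them with any smaller exponent in place of $\alpha$.

Section 4 answers Question 2. It also shows that the threshold $k+1$ cannot be lowered in Theorem 1 or in Theorem 2(ii).

The obstacle in Theorem 1 is that huge outer weights can cancel almost completely on the domain. As in [3, 16, 17], we regard the outer weights as a measure on the space of hyperplanes. A local average of this measure is unchanged if the averaging function is multiplied by a factor equal to $1$ at the neurons. We choose this factor so that the product is, up to a small remainder, the Radon transform of a function supported in the domain. The average then becomes an integral of the network itself.

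Four lemmas prepare the proof. The first three adapt the cap coverings of convex geometry [1]. Write $y=(y',y_d)$, $z=(u,t)\in\mathbb R^{d-1}\times\mathbb R$, and
$$\ell_z(y)=y_d-u\cdot y'-t,\qquad U=[-1,1]^d,\qquad \Gamma=\bigcup_{z\in U}\{\ell_z\ge0\}=\{y_d\ge-1-|y'|_1\}.$$
A *chart* is an invertible affine map $y=Tx$, with a number $m>0$, such that the density $m\rho$ of $\nu$ in the coordinates $y$ satisfies
$$C_0^{-1}\le\rho\le C_0\ \text{ on }2U,\qquad \rho(y)\le C_0e^{-|y|/C_0}\ \text{ on }\Gamma.\tag{2}$$
The hyperplane $\{\ell_z\circ T=0\}$ has *coordinate* $z$ in this chart. Let $\mathcal H$ be the set of hyperplanes with positive mass on both sides.

**Lemma 1.** For a suitable $C_0=C_0(d)$, every $P\in\mathcal H$ has coordinate $0$ in some chart $T_P$.

*Proof.* Let $H$ be a side of $P$ with $\nu(H)\le1/2$. Let $H'\supset H$ be a parallel half-space, or $\mathbb R^d$, with $m:=\nu(H')=2\nu(H)$. Use coordinates in which $\nu(\cdot\,|H')$ is isotropic, and let $\rho$ be the density of $\nu/m$. Isotropic log-concave densities are bounded by $Ce^{-c|y|}$, with constants depending only on $d$ [8]. So $\rho$ obeys this bound on $H'$.

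For small $c_1$, the convex set $K=\{y\in H':\rho\ge c_1\}$ is therefore bounded and has $\rho$-mass at least $3/4$. Both $K\cap H$ and $K\setminus H$ have volume $\gtrsim1$, so each contains a ball of some radius $r_0\gtrsim1$. By convexity, $K$ contains such a ball centered on $P$. After a rigid motion its center is $0$, $H=\{y_d>0\}$ and $H'\supset\{y_d>-r_0\}$.

Choose $r_1\lesssim1$ with $\rho\le c_1/e$ on $H'\cap\{|y|=r_1\}$. If $|y|\ge r_1$ and $y_d>-r_0|y|/r_1$, then $r_1y/|y|\in H'$, and log-concavity gives $\rho(y)\le\rho(0)e^{-|y|/r_1}$. Thus an exponential bound holds wherever $y_d>-r_0\max(1,|y|/r_1)$. The coordinates $(y'/c_0,y_d/c_0^2)$ satisfy (2) for small $c_0$. ∎

For the ball and the Gaussian we take explicit charts. If $P=\{\omega_0\cdot x=b\}$ with $|\omega_0|=1$ and $b\ge0$, and $x^\perp$ is the component of $x$ orthogonal to $\omega_0$, put
$$y'=\frac{x^\perp}{c_0D},\quad y_d=\frac{\omega_0\cdot x-b}{c_0^2\Delta},\qquad(\Delta,D)=\begin{cases}(1-b,\sqrt{1-b})&\text{ball},\\ ((1+b)^{-1},1)&\text{Gaussian}.\end{cases}\tag{3}$$
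With $m=\nu\{\omega_0\cdot x>b\}$ and $c_0$ small, (2) follows directly from the formula for the density.

For charts $(T_i,m_i)$ and $(T_{i'},m_{i'})$ write
$$M_i=T_i^{-1}U,\quad\Gamma_i=T_i^{-1}\Gamma,\quad R_{ii'}=\sup_{x\in M_i}(1+|T_{i'}x|),\quad V_{ii'}=|\det T_{i'}T_i^{-1}|.$$
Call them *neighbors* if $M_i$ meets $\Gamma_{i'}$ and $M_{i'}$ meets $\Gamma_i$. This holds if $M_i$ meets $M_{i'}$. It also holds if some hyperplane has a coordinate in $U$ in both charts.

**Lemma 2.** If $M_i$ meets $\Gamma_{i'}$, then
$$m_i\lesssim m_{i'}V_{ii'}e^{-cR_{ii'}}.\tag{4}$$
For neighbors, $T_{i'}T_i^{-1}$ has bounded coefficients and $m_i\asymp m_{i'}$. Moreover, there is a subfamily $\{T_i\}$ of $\{T_P\}$ in which each chart has $O(1)$ neighbors, together with a partition of unity $\{\vartheta_i\}$ on $\mathcal H$. In the coordinate of chart $i$, the function $\vartheta_i$ is supported in $\frac14U$ and has uniformly bounded derivatives of each order.

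*Proof.* Take $x_0\in M_i\cap\Gamma_{i'}$ and let $x_i$ be the center of $M_i$. For $v\in M_i-x_i$, both points $x_0\pm v$ lie in $T_i^{-1}(2U)$. One of them lies in $\Gamma_{i'}$, which is a union of half-spaces. Hence some $x\in T_i^{-1}(2U)\cap\Gamma_{i'}$ has $1+|T_{i'}x|\gtrsim R_{ii'}$. Comparing the two expressions for the density at $x$ gives (4).

For neighbors, multiply (4) by the same inequality with $i,i'$ exchanged. This gives $R_{ii'}+R_{i'i}\lesssim1$, and then $m_i\asymp m_{i'}$. In particular, if $z,z'\in U$ describe the same hyperplane, then
$$\ell_{z'}\circ T_{i'}=A\,\ell_z\circ T_i,\qquad |A|\asymp1,\tag{5}$$
and $(A,Az)$ is an affine function of $z'$ with bounded coefficients. So $z'\mapsto z$ has bounded derivatives on a neighborhood of fixed size.

Fix a small $c_2$. Choose a maximal family $\{P_i\}\subset\mathcal H$ in which no member has a coordinate in $c_2U$ in the chart of another. By maximality and (5), every $P\in\mathcal H$ has a coordinate in $\frac18U$ in some chosen chart. For the neighbors $i'$ of $i$, the maps $T_{i'}T_i^{-1}$ lie in a fixed compact set of invertible maps, and the selection rule makes them uniformly separated. So there are $O(1)$ of them. Finally, take in each chart a fixed bump equal to $1$ on $\frac18U$ and supported in $\frac14U$, and divide by the sum of the bumps. ∎

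Let $|\ell|_i$ be the Euclidean norm of the coefficient vector of $\ell\circ T_i^{-1}$, and let $s_i(\ell)=|\partial_d(\ell\circ T_i^{-1})|/|\ell|_i$. If $\ell=\ell_{z'}\circ T_{i'}$, with $z'\in U$, has a zero in $M_i$, put
$$v_i(\ell)=\frac{R_{ii'}^{2k+1}\,m_i}{m_{i'}\,|\ell|_i}.$$
Let $s_{ii'}\le1$ be the supremum of $s_i(\ell)$ over all such $\ell$.

**Lemma 3.** We always have $v_i(\ell)\lesssim1$. If $\nu$ is standard, $\tau>0$ and $L'\tau>d+1$, then, uniformly in $i'$ and $\ell$,
$$\sum_{i:\ \ell\text{ has a zero in }M_i}\big(s_{ii'}^{L'}\,v_i(\ell)^{1/2}\big)^\tau\lesssim1.$$

*Proof.* Let $\mathrm{ar}_i\lesssim R_{ii'}^{d-1}$ be the area of $\{\ell=0\}\cap T_i^{-1}(2U)$ in the coordinates of chart $i'$. Computing the volume of a thin slab $\{|\ell|<\epsilon\}\cap T_i^{-1}(2U)$ in both charts gives $\mathrm{ar}_i\asymp V_{ii'}/|\ell|_i$. By (4),
$$v_i(\ell)\lesssim e^{-cR_{ii'}/2}\,\mathrm{ar}_i\lesssim e^{-cR_{ii'}/4}.$$
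The sets $M_i$ have bounded overlap. So at most $CR^d/V$ indices $i$ satisfy $R_{ii'}\le R$ and $V_{ii'}\ge V$. Below, primes mark the parameters (3) of chart $i'$.

*Gaussian.* Here $b\le b'+CR_{ii'}$, so $V_{ii'}=(1+b')/(1+b)\gtrsim1/R_{ii'}$. Only $O(R^{d+1})$ indices have $R_{ii'}\le R$, and the sum is bounded.

*Ball.* Here $m_i\asymp m_{i'}V_{ii'}$, so (4) gives $R_{ii'}\lesssim1$. Since $V_{ii'}=(\Delta/\Delta')^{(d+1)/2}$, only $O(2^{p(d+1)/2})$ indices have $\Delta/\Delta'\ge2^{-p}$. It suffices to show that $s_{ii'}\lesssim(\Delta/\Delta')^{1/2}$ when this ratio is small.

A hyperplane with coordinate in $U$ in chart $i'$ lies at distance at most $1-\Delta'/2$ from the origin. Points $x\in M_i$ satisfy $|x|\ge1-2\Delta$ and $|x-\omega_0|\lesssim\sqrt\Delta$. If the hyperplane contains such a point, the sine of the angle between its unit normal and $\omega_0$ is therefore $\gtrsim\sqrt{\Delta'}$. In chart $i$, its equation then has $y_d$-coefficient $O(\Delta)$ and $y'$-coefficients of size $\gtrsim\sqrt{\Delta\Delta'}$, as required.

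*Polytope.* Let $\Omega=\{q_1,\dots,q_F\ge0\}$, where each affine function $q_p$ is scaled to have maximum $1$ on the section $\{\ell=0\}\cap\Omega$. By (2), the sets $T_i(\Omega\cap\Gamma_i)$ are uniformly bounded. Since $T_i^{-1}(2U)\subset\Omega$, we have $q_p\le2q_p(x_i)$ on that set and $q_p\ge q_p(x_i)/2$ on $M_i$. Hence $q_p(x_i)\le2$.

The part of the section where $q_p\le\epsilon$ has relative area at most $(d-1)\epsilon$, by a homothety centered at a maximum point of $q_p$. Thus $\mathrm{ar}_i\lesssim\min_pq_p(x_i)$. For small $c_3$, label $i$ by the integers $e_p=\lfloor\log_{1+c_3}(2/q_p(x_i))\rfloor\ge0$. If $i$ and $i''$ have the same label, both points $x_i\pm(x_{i''}-x_i)/c_3$ lie in $\Omega$, and one lies in $\Gamma_i$. Then $|T_ix_{i''}|\lesssim c_3$, so $i''$ is a neighbor of $i$. The sum is therefore at most $C\sum_{e\in\mathbb N_0^F}(1+c_3)^{-\tau\max_p e_p/2}<\infty$. ∎

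**Lemma 4.** A finitely supported measure on $\mathbb Z^d$ that annihilates the polynomials of degree at most $k$ is a finite linear combination of $(k+1)$-st differences along arithmetic progressions.

*Proof.* Identify measures with Laurent polynomials in $X_1,\dots,X_d$, and let $\mathfrak m$ be the ideal of the point $(1,\dots,1)$. The measures in question form $\mathfrak m^{k+1}$. Let $\mathfrak a$ be the ideal generated by all $(X^h-1)^{k+1}$, $h\in\mathbb Z^d$. Powers of integer linear forms span the forms of degree $k+1$, so $\mathfrak m^{k+1}=\mathfrak a+\mathfrak m^{k+2}$. By iteration, $\mathfrak m^{k+1}=\mathfrak a+\mathfrak m^p$ for all $p>k$. Since $\mathfrak m^{dk+1}\subset\mathfrak a$, we get $\mathfrak m^{k+1}=\mathfrak a$. ∎

## 2. The Proof of Theorem 1

Up to a polynomial of degree at most $k$, we have $g=\sum_la_l\sigma(\ell_l)$ almost everywhere, with all hyperplanes in $\mathcal H$. For $A\ne0$, the function $\sigma(As)-\operatorname{sgn}(A)A^k\sigma(s)$ is a polynomial of degree at most $k$. So for each chart we define
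$$\mu_i=\sum_la_l\operatorname{sgn}(A_l)A_l^k\,\delta_{z_l},$$
where the sum runs over those $l$ for which $\ell_l=A_l\,\ell_{z_l}\circ T_i$ with $A_l\neq0$ and $z_l\in\mathbb R^d$. Then
$$g=g_0+\sum_i\int\sigma(\ell_z\circ T_i)\,\vartheta_i(z)\,d\mu_i(z),\qquad\deg g_0\le k.\tag{6}$$
Let $Z^i$ be the set of those $z_l$ that lie in $U$. By Lemma 2, $\sum_i\#Z^i\lesssim n$.

Let $r=k+d+5$. Let $B\in C^{r-2}$ be the tensor product cardinal B-spline of order $r$, supported in $[0,r]^d$. Fix a large integer $j_0$, to be chosen last; implied constants do not depend on it.

A *cell* $Q$ consists of a chart $i$, a level $j\ge j_0$ and a point $z_Q\in\delta\mathbb Z^d$, where $\delta=2^{-j}$, such that the support of $B_Q=B((\cdot-z_Q)/\delta)$ meets $\frac14U$. For a second cell $Q'$ we write $i',j',\delta'$. Put
$$c_Q=\int B_Q\vartheta_i\,d\mu_i,\qquad w_Q=m_i^{1/2}\delta^{k+1/2},\qquad S=\sum_Q|w_Qc_Q|^\tau.$$
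For fixed $g$ the $c_Q$ are bounded, and only $O(n)$ of them are nonzero at each level. So $S<\infty$. The proof consists of five claims.

**Claim 1.** There are measures $\Lambda_Q$ of total variation $O(1)$, each with $O(1)$ nodes within $O(\delta)$ of $z_Q$, such that
$$\int F\vartheta_i\,d\mu_i=\sum_{Q\text{ in chart }i}c_Q\,\Lambda_QF\tag{7}$$
whenever $F$ is continuous at the points of $Z^i$. For $j>j_0$, $\Lambda_Q$ annihilates polynomials of degree at most $k$. Moreover,
$$\|g\|_{\mathcal W^\beta}\lesssim\|g\|+2^{j_0(k+1/2)}S^{1/\tau}.\tag{8}$$

*Proof.* We use spline quasi-interpolation [5]. B-splines are locally linearly independent. So there is a measure on $r^{-1}\mathbb Z^d\cap[0,1]^d$ that gives $1$ on $B$ and $0$ on its other integer translates. Let $\pi_Q$ be its rescaled translates. Then $\Pi_jF=\sum(\pi_QF)B_Q$, summed over $z_Q\in\delta\mathbb Z^d$, is a projection onto the splines of level $j$, and $\Pi_jF\to F$ at points of continuity. Put $\Lambda_Q=\pi_Q$ for $j=j_0$, and $\Lambda_QF=\pi_Q(F-\Pi_{j-1}F)$ for $j>j_0$. Since $\Pi_j\Pi_{j-1}=\Pi_{j-1}$, telescoping gives (7).

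Apply (7) to $F(z)=\sigma(\ell_z(T_ix))$, for almost every $x$. For $j>j_0$, $\Lambda_Q$ is a rescaled translate of one of $2^d$ fixed lattice measures. By Lemma 4, $\Lambda_QF$ is a bounded combination of $O(1)$ functions (1), with parameters within $O(\delta)$ of $z_Q$. We take $j_0$ so large that all these parameters, all nodes and all $z_Q$ lie in $\frac13U$.

Each such function is $O(\delta^k(1+|y'|)^k)$ and is supported in $\Gamma\cap\{|\ell_{z_Q}|\lesssim\delta(1+|y'|)\}$. By (2), its norm is $O(w_Q)$. For $j=j_0$ we get $O(1)$ neurons of norm $O(m_i^{1/2})$. By (6), the right side of (8) thus bounds $\|g-g_0\|_{\mathcal W^\beta}$, and hence also $\|g_0\|$. Finally $\|g_0\|_{\mathcal W^\beta}\lesssim\|g_0\|$, because $g_0$ lies in the span of a fixed finite set of neurons. ∎

In each chart choose nested sets $Z_{-2}\subset Z_{-1}\subset\cdots\subset Z^i$, where $Z_j$ is maximal with mutual distances greater than $2^{-j}$. Distances between parameters are taken in the maximum norm. A point is *born* at the first level $j$ at which it belongs to $Z_j$.

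**Claim 2.** There is a set $\mathcal B$ of $O(n)$ cells with $S\lesssim\sum_{Q\in\mathcal B}|w_Qc_Q|^\tau$.

*Proof.* For $z\in Z^i$, call a level $p\ge j_0$ *critical* if $p=j_0$, or if $2^{-p}<|z-z'|\le2r2^{-p}$ for some $z'\in Z^i$. Put $Q\in\mathcal B$ if some $z\in Z^i$ within distance $\delta$ of $\operatorname{supp}B_Q$ has a critical level $p$ with $|p-j|\le1$.

The case $p=j_0$ accounts for $O(n)$ cells. Otherwise the points of $Z_{p+1}$ nearest to $z$ and $z'$ are distinct and $O(2^{-p})$ apart. So one of them is born at a level $j+O(1)$, within $O(\delta)$ of $z_Q$. Each point is born once, so $\#\mathcal B\lesssim n$.

Now let $Q\notin\mathcal B$ with $c_Q\neq0$, and take $z\in Z^i\cap\operatorname{supp}B_Q$. Let $[j_1,j_2]\ni j$ be a maximal interval of noncritical levels for $z$. The cluster $Z'=\{z'\in Z^i:|z'-z|\le2^{-p}\}$ is the same for all $p\in[j_1,j_2]$. If the support of a B-spline of such a level meets $Z'$, it contains no other point of $Z^i$.

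Let $q$ be the Taylor polynomial of degree $k$ of $B_Q$ at $z$. Expand $q$ at level $j_1$ and $B_Q-q$ at level $j_2$, and integrate over $Z'$. This gives
$$c_Q=\sum_{Q_1}\pi_{Q_1}(q)\,c_{Q_1}+\sum_{Q_2}\pi_{Q_2}(B_Q-q)\,c_{Q_2}.$$
The sums run over the $O(1)$ cells of levels $j_1$ and $j_2$ whose supports meet $Z'$, and these belong to $\mathcal B$. If $j_2=\infty$, then $Z'=\{z\}$ and the second sum is absent. The factors in the two sums are $O(2^{(j-j_1)k})$ and $O(2^{-(j_2-j)(k+1)})$. Hence
$$|w_Qc_Q|\lesssim2^{-(j-j_1)/2}\sum_{Q_1}|w_{Q_1}c_{Q_1}|+2^{-(j_2-j)/2}\sum_{Q_2}|w_{Q_2}c_{Q_2}|.$$
Every point of $Z^i$ in the support of $B_{Q_1}$ or $B_{Q_2}$ lies within $O(\delta)$ of $z_Q$. So a given $Q_1$ or $Q_2$ is used by $O(1)$ cells of each level. Taking $\tau$-th powers and summing proves the claim. ∎

Fix a large integer $L$ and a number $0<\epsilon_0<1$. For $Q\in\mathcal B$, let $K_Q$ be the least $K=2^p\ge1$ such that at most $\epsilon_0K$ points of $Z_{j+p}$ lie within $\delta$ of $\operatorname{supp}B_Q$.

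Only $O(1)$ points of $Z_j$ lie in that region. So if $K_Q=2^p$ with $p$ large, at least $\epsilon_02^{p-2}$ points in the region are born at levels between $j$ and $j+p$. Each point is counted in this way by $O(p)$ cells. Using $\#\mathcal B\lesssim n$ for small $p$, we obtain
$$\#\{Q\in\mathcal B:K_Q=2^p\}\le C(\epsilon_0)(p+1)2^{-p}n.\tag{9}$$

**Claim 3.** For each $Q\in\mathcal B$ there are a function $\phi_Q(y)$ supported in $U$ and a function $\Psi_Q(z)$ such that
$$c_Q=\int(g\circ T_i^{-1})\phi_Q\,dy+\int\Psi_Q\,d\mu_i,\tag{10}$$
$$|\partial^\gamma\Psi_Q(z)|\le C_L\,\epsilon_0\,\delta^{-|\gamma|}\big(1+|z-z_Q|/\delta\big)^{-L}\qquad(|\gamma|\le k+1).\tag{11}$$
Also, $\Psi_Q(z)=0$ unless $\ell_z$ has a zero in $U$.

*Proof.* We use the Radon transform in the form of [7],
$$\mathcal R\eta(u,t)=\int\eta(y',t+u\cdot y')\,dy'.$$
Let $\tilde\eta(y',\lambda)$ be the Fourier transform in $y_d$, and let $\zeta=(\xi,\lambda)$ be dual to $z$. Fourier inversion and the substitution $\xi=\lambda y'$ give
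$$\widehat{\mathcal R\eta}(\lambda y',\lambda)=(2\pi)^{d-1}|\lambda|^{1-d}\,\tilde\eta(y',\lambda).\tag{12}$$

*A factor equal to $1$ at the neurons.* Work in the variable $(z-z_Q)/\delta$. Let $G$ denote $B_Q\vartheta_i$ in this variable, and put $K=K_Q$. The points of $Z^i$ in $\operatorname{supp}G$ lie within $1/K$ of at most $\epsilon_0K$ points $(u_l,t_l)$.

For each $y'$, take the indicator of the union of the intervals of radius $3/K$ centered at $t_l+u_l\cdot y'$. Convolve it with a standard mollifier supported in $[-1/K,1/K]$, and call the result $H(y',\cdot)$. Then
$$|\tilde H|\le6\epsilon_0,\qquad\|\partial_d^pH(y',\cdot)\|_{L^2(\mathbb R)}\le C_pK^p.\tag{13}$$
Let $\chi_0(y')$ be smooth, with integral $1$ and support in $\{|y'|_1\le1/4\}$. The function $h=\mathcal R(\chi_0H)$ equals $1$ at the points of $Z^i$ in $\operatorname{supp}G$. Put $F=Gh$ and $F_Q=F((\cdot-z_Q)/\delta)$. Then $c_Q=\int F_Q\,d\mu_i$, and
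$$\hat F(\zeta)=\frac1{2\pi}\iint\chi_0(y')\,\tilde H(y',\lambda')\,\hat G\big(\zeta-\lambda'(y',1)\big)\,d\lambda'\,dy'.$$
Every derivative of $\hat G$ is $O((1+|\zeta|)^{2-r})$. So every derivative of $\hat F$ is $O(\epsilon_0)$. On the cone $|\xi|_1\ge|\lambda|/2$ we have $|\zeta-\lambda'(y',1)|\gtrsim|\zeta|+|\lambda'|$, and the bound improves to $O(\epsilon_0(1+|\zeta|)^{3-r})$.

*Approximate inversion.* We need an even distribution $J$, supported in $[-1,1]$, with $\hat J=|\lambda|^{d-1}\Theta_0(\lambda)$. Here $\Theta_0$ should vanish to order greater than $L$ at $0$, and $1-\Theta_0$ should decay rapidly with its derivatives. Take an integer $q$ with $2q>L+d$, and an even $J_0$ whose Fourier transform is smooth and equals $|\lambda|^{d-1-2q}$ for $|\lambda|\ge1$. Away from $0$, $J_0$ is smooth and rapidly decreasing. Cutting it off smoothly to $[-1,1]$ therefore changes $\hat J_0$ by a Schwartz function. Applying $(-\partial^2)^q$ then gives $J$.

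Define $J_\delta$ by $\hat J_\delta=|\lambda|^{d-1}\Theta_0(\delta\lambda)$. Let $\chi$ be smooth, equal to $1$ for $|y'|_1\le1/2$ and to $0$ for $|y'|_1\ge1$. Put
$$\eta_Q(y)=(2\pi)^{1-d}\chi(y')\int(J_\delta*_tF_Q)(u,y_d-u\cdot y')\,du,\qquad\phi_Q=\frac{(-1)^{k+1}}{k!}\,\partial_d^{k+1}\eta_Q .$$
Since $F_Q$ is supported in $\frac14U$, both functions are supported in $U$. By (12),
$$\widehat{\mathcal R\eta_Q}(\zeta)=\Theta(\delta\zeta)\hat F_Q(\zeta),\qquad\Theta(\xi,\lambda)=\chi(\xi/\lambda)\Theta_0(\lambda).\tag{14}$$
Integration by parts in $y_d$ gives $\int\phi_Q\,\sigma(\ell_z)\,dy=\mathcal R\eta_Q(z)$. It also shows that $\phi_Q$ annihilates polynomials of degree at most $k$ and neurons independent of $y_d$. So (10) and the support statement hold with $\Psi_Q=F_Q-\mathcal R\eta_Q$.

The derivatives of $\Theta$ up to order $L$ are bounded. Outside the cone above, $1-\Theta=1-\Theta_0$ decays rapidly. So the derivatives of $(1-\Theta)\hat F$ up to order $L$ are $O(\epsilon_0(1+|\zeta|)^{3-r})$ everywhere. As $r-3>d+k+1$, Fourier inversion gives (11). ∎

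**Claim 4.** $\displaystyle\sum_{Q\in\mathcal B}\Big|w_Q\int(g\circ T_i^{-1})\phi_Q\,dy\Big|^\tau\le C(L,\epsilon_0)\,n^{\beta\tau}\|g\|^\tau.$

*Proof.* Put $s=k+(d+1)/2$. Split $h$ into its parts with $|\lambda|\le1$ and $|\lambda|>1$. The first has bounded derivatives of every order. The second has spectrum in $\{|\xi|\le|\lambda|\}$, and by (12) and (13) its $H^{s\pm1}$ norms are $O(K^{k+1\pm1})$. Hence $\|F\|_{H^{s\pm1}}\lesssim K^{k+1\pm1}$.

Fix a chart and a value $K$, and consider only its cells with $K_Q=K$. Given scalars $e_Q$, let $F_j=\sum e_Q\delta^{k+1/2}F_Q$, summed over level $j$. The rescaled summands are supported in distinct integer translates of a fixed cube. Localization of Sobolev norms and scaling give
$$\int|\zeta|^{2s}\Big(\frac{|\zeta|}{K2^j}\Big)^{\pm2}|\hat F_j|^2\,d\zeta\lesssim K^{2k+2}\sum_{\text{level }j}e_Q^2 .$$
By (12), (14) and the Cauchy–Schwarz inequality in $j$,
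$$\Big\|\sum_Qe_Q\delta^{k+1/2}\phi_Q\Big\|_{L^2(dy)}^2\lesssim\int|\zeta|^{2s}\Big(\sum_j|\hat F_j|\Big)^2d\zeta\lesssim K^{2k+2}\sum_Qe_Q^2 .$$
Dualize, use (2), and sum over the charts, whose sets $M_i$ have bounded overlap. This yields
$$\sum_{K_Q=K}\Big|w_Q\int(g\circ T_i^{-1})\phi_Q\,dy\Big|^2\lesssim K^{2k+2}\|g\|^2 .$$
Since $1-\tau/2=\beta\tau$, Hölder's inequality and (9) bound the sum in the claim by
$$C\,n^{\beta\tau}\|g\|^\tau\sum_{p\ge0}(p+1)^{\beta\tau}\,2^{p(k+1-\beta)\tau}.$$
The series converges because $\beta>k+1$. ∎

**Claim 5.** Let $L'=L-k-2>(d+1)/\tau$. Put $\Xi=1$ if $\nu$ is standard and $\Xi=n$ otherwise. Then
$$\sum_{Q\in\mathcal B}\Big|w_Q\int\Psi_Q\,d\mu_i\Big|^\tau\le C_L\big(\epsilon_0^\tau+2^{-j_0(L'\tau-d)}\,\Xi\big)S.$$

*Proof.* For a function $\Psi$ of the coordinate of chart $i$, put $\Psi^*(\ell)=\operatorname{sgn}(A)A^k\Psi(z)$ if $\ell=A\,\ell_z\circ T_i$ with $A\ne0$, and $\Psi^*(\ell)=0$ otherwise. By (11), $\Psi_Q^*$ is continuous away from $\ell=0$. The partition of unity and (7) give
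$$\int\Psi_Q\,d\mu_i=\sum_la_l\Psi_Q^*(\ell_l)=\sum_{Q'}c_{Q'}\,\Lambda_{Q'}\Psi_Q^*,$$
where $\Lambda_{Q'}$ acts on $z'\mapsto\Psi_Q^*(\ell_{z'}\circ T_{i'})$. As $\tau<1$, it suffices to bound
$$\sum_{Q\in\mathcal B}\Big(\frac{w_Q}{w_{Q'}}\,|\Lambda_{Q'}\Psi_Q^*|\Big)^\tau\tag{15}$$
for each fixed $Q'$. Use a fixed cutoff to write $\Psi_Q=\Psi_Q^0+\Psi_Q^1$, with $\Psi^0_Q$ supported inside $U$ and $\Psi_Q^1=0$ on $\frac12U$.

*The part $\Psi_Q^0$.* Only the $O(1)$ neighbors $i$ of $i'$ contribute, and (5) applies. If $j\ge j'$, estimate $\Psi_Q^0$ at the nodes of $\Lambda_{Q'}$. If $j<j'$, use Taylor's formula and the vanishing moments of $\Lambda_{Q'}$, which gain a factor $(\delta'/\delta)^{k+1}$. In both cases (11) gives
$$\frac{w_Q}{w_{Q'}}\,|\Lambda_{Q'}\Psi_Q^{0*}|\lesssim\epsilon_0\,2^{-|j-j'|/2}\sum_{z}\big(1+|z-z_Q|/\delta\big)^{-L},$$
where $z$ runs over $O(1)$ points that depend only on $Q'$ and $i$. Since $L\tau>d$, the contribution to (15) is $O(\epsilon_0^\tau)$.

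*The part $\Psi_Q^1$.* By (11), its derivatives up to order $k+1$ are $O(\delta^{L-k-1}|z|^{-L})$. On its support $|z|\asymp1/s_i(\ell)$, and $|A|=s_i(\ell)|\ell|_i$. Each derivative in the coefficients of $\ell\circ T_i^{-1}$ costs a factor $O(|z|/|A|)$. So $\Psi_Q^{1*}$ is $C^{k+1}$ away from $\ell=0$, and
$$|\nabla^p\Psi_Q^{1*}(\ell)|\lesssim(\delta\,s_i(\ell))^{L'}\,|\ell|_i^{k-p}\qquad(p\le k+1).$$
These derivatives vanish unless $\ell$ has a zero in $M_i$.

Identify each node $z'$ of $\Lambda_{Q'}$ with $\ell_{z'}\circ T_{i'}$. The nodes have diameter at most $\kappa=C\delta'R_{ii'}$ in the norm $|\cdot|_i$. If no node has a zero in $M_i$, the term vanishes. Otherwise let $\ell$ be such a node with $|\ell|_i$ largest.

If $j'>j_0$ and $|\ell|_i\ge2\kappa$, Taylor's formula gives $|\Lambda_{Q'}\Psi_Q^{1*}|\lesssim(\delta s_{ii'})^{L'}\kappa^{k+1}/|\ell|_i$. In the remaining cases we use the direct bound $(\delta s_{ii'})^{L'}|\ell|_i^k$. There $|\ell|_i\lesssim\kappa/\delta$, since for $j'=j_0$ we have $\delta\le\delta'$ and $|\ell|_i\lesssim R_{ii'}$. In all cases, therefore,
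$$\frac{w_Q}{w_{Q'}}\,|\Lambda_{Q'}\Psi_Q^{1*}|\lesssim(\delta s_{ii'})^{L'}\,\frac{m_i^{1/2}\kappa^{k+1/2}}{w_{Q'}|\ell|_i^{1/2}}\lesssim(\delta s_{ii'})^{L'}\,v_i(\ell)^{1/2}.$$
A chart has $O(2^{jd})$ cells of level $j$, and $\mathcal B$ involves $O(n)$ charts. By Lemma 3, applied to each node, the contribution to (15) is $O(2^{-j_0(L'\tau-d)}\Xi)$. ∎

Claims 2–5 combine to give
$$S\le C(L,\epsilon_0)\,n^{\beta\tau}\|g\|^\tau+C_L\big(\epsilon_0^\tau+2^{-j_0(L'\tau-d)}\,\Xi\big)S.$$
Choose $\epsilon_0$ and then $j_0$ so that the last term is at most $S/2$. As $S$ is finite,
$$S^{1/\tau}\lesssim n^\beta\|g\|.\tag{16}$$
For standard $\nu$, $j_0$ is a constant, and (8) proves the theorem. In general we can take $2^{j_0}\lesssim n^{1/(L'\tau-d)}$. The extra factor in (8) is then $O(n^\varepsilon)$ once $L$ is large. ∎

**Remark 1.** The decomposition in Claim 1 depends on $\beta$ only through $j_0$, which may be increased. So a single decomposition satisfies the bound of Theorem 1 for two given values of $\beta$.

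## 3. The Proof of Theorem 2

Suppose that $f=\sum_j\psi_j$ with $\|\psi_j\|\le Mj^{-\beta-1/2}$ and $\beta>1/2$. Keep the first $n$ atoms. By Maurey's lemma [20], the tail is within $n^{-1/2}\sum_{j>n}\|\psi_j\|$ of a linear combination of $n$ of its terms. Hence $E_{2(k+2)n}(f)\lesssim Mn^{-\beta}$. This proves sufficiency in (ii). Ordering the atoms by size also gives $E_n(f)\lesssim n^{-\beta}\|f\|_{\mathcal W^\beta}$. So $E_n(f)\lesssim\mathcal K(f,n^{-\beta})$, which proves sufficiency in (i).

Conversely, let $f\in\mathcal A^\alpha$. Choose $f_l\in\Sigma_{2^l}$ with $\|f-f_l\|\lesssim2^{-l\alpha}$, and put $g_l=f_l-f_{l-1}$, where $f_{-1}=0$. Theorem 1 gives $\|g_l\|_{\mathcal W^\beta}\lesssim2^{l(\beta-\alpha)}$. Summing $\tau$-th powers gives the same bound for $f_l$. Hence $\mathcal K(f,2^{-l\beta})\lesssim2^{-l\alpha}$, which proves (i).

For (ii), choose $k+1<\beta_1<\alpha<\beta_2$, with corresponding exponents $\tau_1,\tau_2$. Decompose each $g_l$ as in Remark 1. By Chebyshev's inequality, the total number of atoms of norm greater than $t$ is at most
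$$C\sum_l\min_{p=1,2}2^l\big(2^{-l(\alpha+1/2)}/t\big)^{\tau_p}\lesssim t^{-1/(\alpha+1/2)},$$
because $\tau_2(\alpha+\frac12)<1<\tau_1(\alpha+\frac12)$. In decreasing order, these atoms satisfy $\|\psi_j\|\lesssim j^{-\alpha-1/2}$, and they sum to $f$.

For general $\nu$, Theorem 1 contributes an extra factor $2^{l\varepsilon}$. The same argument then applies with $\alpha-\varepsilon$ in place of $\alpha$. ∎

## 4. Separation of Activation Functions and Optimality of the Threshold

From now on $\nu$ is the Gaussian measure or the uniform measure on the ball. Let $X=x_1+\mathrm ix_2$ and
$$Y_N=\sqrt2\,\operatorname{Re}X^N/\|X^N\|.$$
This is a harmonic polynomial of norm $1$ that depends on only two variables. Let $n(N)$ be the least $n$ with $E_n(Y_N)<1/2$.

**Theorem 3.** For the Gaussian measure,
$$n(N)=2^{\frac N{2k+2}+o(N)}.$$
On the ball,
$$N^{\frac d{4k+4}-2}\lesssim n(N)\lesssim N^{\frac d{4k+4}+5}.$$
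In both cases, tanh networks of width $2N$ approximate $Y_N$ to arbitrary accuracy.

The tanh statement uses the classical finite difference device [15], and hence large outer weights. The lower bounds show that no choice of weights gives ReLU$^k$ networks the same efficiency.

In Gaussian space, the derivatives of $Y_N$ of order at most $s$ have norm $O(N^{s/2})$. Taking $N$ to be a large multiple of $\log n$ gives the following.

**Corollary 1.** For every $d\ge2$, every $k$ and every integer $s\ge1$, the unit ball of the Gaussian Sobolev space $H^s(\nu)$ satisfies $\sup_fE_n(f)\gtrsim(\log n)^{-s/2}$.

A single explicit function separates all the activations ReLU$^k$ at once.

**Theorem 4.** Let $\nu$ be Gaussian, $0<\theta<1$ and $t=2^{-\theta}/4$. Put
$$f(x)=e^{t(x_1^2-x_2^2)}\cos(2tx_1x_2).$$
Then $E_n(f)=n^{-\theta(k+1)+o(1)}$ for every $k\ge0$, while tanh networks of width $n$ achieve error $O(e^{-c\sqrt n})$. Moreover, $f$ lies in no multiple of the closed convex hull of the atoms of norm $1$.

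**Remark 2.** Let $1/2<\alpha<k+1$. For $\theta$ close to $1$, this $f$ belongs to $\mathcal A^\alpha$ but is not an absolutely convergent sum of atoms. So Theorem 2(ii) fails for every such $\alpha$ in Gaussian space. Theorem 1 likewise fails for $1/2<\beta<k+1$, since telescoping would give $\mathcal A^\alpha\subset\mathcal W^\beta$ for $\alpha>\beta$. In particular, no rate below $k+1$ forces a Barron-type representation there.

## 5. The Proof of Theorem 3

We use ridge polynomials, as in [12, 19]. Let $\varrho$ be the density of $x_1$. Let $p_N$ be its orthonormal polynomials, with leading coefficients $\gamma_N>0$. Put
$$\kappa_N=\frac{2^N}{\gamma_N\|X^N\|}.$$
For the Gaussian, $\gamma_N=(N!)^{-1/2}$ and $\|X^N\|^2=2^NN!$, so $\kappa_N=2^{N/2}$. For the ball, the $p_N$ are Gegenbauer polynomials, $\gamma_N\asymp2^N$ and $\|X^N\|^2\asymp N^{-d/2}$, so $\kappa_N\asymp N^{d/4}$.

Let $\omega_l=(\cos\frac{\pi l}N,\sin\frac{\pi l}N,0,\dots,0)$. Expanding in $X$ and $\bar X$ gives
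$$\sum_{l=0}^{2N-1}(-1)^l(\omega_l\cdot x)^q=\begin{cases}0,&0\le q<N,\\4N\,2^{-N}\operatorname{Re}X^N,&q=N.\end{cases}\tag{17}$$
Choose $b$ with $\tanh^{(N)}(b)\neq0$. By Taylor's formula, $\epsilon^{-N}\sum_l(-1)^l\tanh(b+\epsilon\,\omega_l\cdot x)$ tends in $L^2(\nu)$ to a nonzero multiple of $Y_N$ as $\epsilon\to0$. This proves the tanh statement.

**Claim 6.** For $n\ge2$, $E_n(Y_N)\lesssim\kappa_N\,(N^4\log n/n)^{k+1}$.

*Proof.* For each integer $j\ge0$, the set $\{2^{-j-1}<\varrho/\varrho(0)\le2^{-j}\}$ consists of at most two bounded intervals. Divide each such interval $I$ into $q$ equal parts. Markov's inequality gives $\|p'\|_{L^2(I)}\lesssim N^2|I|^{-1}\|p\|_{L^2(I)}$ for $\deg p\le N$. So piecewise polynomials of degree $k$ approximate $p_N$ in $L^2(I,\varrho)$ with relative error $O((N^2/q)^{k+1})$.

The intervals with $j>j_1$ have total mass $O(2^{-j_1/2})$, and $\|p_N\|_{L^4(\varrho)}\le C^N$. Discarding them costs $O(q^{-k-1})$ if $j_1=C(N+\log q)$. A piecewise polynomial of degree $k$ is a limit of networks with $k+1$ neurons per breakpoint. By (17),
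$$Y_N=\frac{\sqrt2\,\kappa_N}{4N}\sum_{l=0}^{2N-1}(-1)^lp_N(\omega_l\cdot x).$$
So $O(N^2q\log(2q))$ neurons give error $O(\kappa_N(N^2/q)^{k+1})$. Take $q=\lfloor cn/(N^2\log n)\rfloor$. If this is zero, the claim is trivial. ∎

**Claim 7.** For $\beta>k+1$, $N>k$ and $g\in\Sigma_n$,
$$|\langle g,Y_N\rangle|\lesssim n^\beta N^{k+1}\kappa_N^{-1}\|g\|.$$

*Proof.* For both measures, the conditional expectation of $Y_N$ given $\omega\cdot x$, where $|\omega|=1$, is a polynomial of degree at most $N$. By rotation invariance, $Y_N$ is orthogonal to all polynomials of lower degree. So this conditional expectation is a multiple of $p_N$. The multiple is $\langle p_N(\omega\cdot x),Y_N\rangle$, to which only the monomials $X^N$ and $\bar X^N$ contribute. For $\ell=A(\omega\cdot x-b)$ with $A>0$, this gives
$$\Phi(\ell):=\langle\sigma(\ell),Y_N\rangle=\frac{\sqrt2}{\kappa_N}\,A^k\operatorname{Re}(\omega_1+\mathrm i\omega_2)^N\,I(b),\qquad I(b)=\int\sigma(s-b)\,p_N(s)\varrho(s)\,ds.$$

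Take $\ell=\ell_z\circ T_i$, with $z\in U$, in a chart (3) with parameters $b_i,\Delta,D$. Then
$$c_0^2\Delta A=\big(1+c_0^2(\Delta/D)^2|u|^2\big)^{1/2},\qquad\omega=\frac{\omega_0-c_0(\Delta/D)u}{c_0^2\Delta A},\qquad b=\frac{b_i+c_0^2\Delta t}{c_0^2\Delta A}.$$
Since $b_i(\Delta/D)^2\le\Delta$, the functions $\Delta A$, $\omega$ and $(b-b_i)/\Delta$ have bounded derivatives in $z$. Also $|b-b_i|\le\Delta/2$, and $\varrho\asymp m_i/\Delta$ on this interval.

The Cauchy–Schwarz inequality gives $|I^{(q)}(b)|\lesssim\Delta^{k-q}m_i^{1/2}$ for $q\le k$. On any interval, the maximum of $p_N^2$ is at most $(N+1)^2$ times its mean. Hence
$$|I^{(k+1)}(b)|=k!\,|p_N(b)|\,\varrho(b)\lesssim N\Delta^{-1}m_i^{1/2}.$$
So $z\mapsto\Phi(\ell_z\circ T_i)$ has $C^{k+1}(U)$ norm $O(N^{k+1}\kappa_N^{-1}m_i^{1/2})$. As $j_0$ is a constant, $|\Lambda_Q\Phi|\lesssim N^{k+1}\kappa_N^{-1}w_Q$ for every cell. By (6) and (7), $\langle g,Y_N\rangle=\sum_Qc_Q\Lambda_Q\Phi$. Since $\sum_Q|w_Qc_Q|\le S^{1/\tau}$, the claim follows from (16). ∎

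If $\|Y_N-g\|<1/2$, then $\langle g,Y_N\rangle>1/2$ and $\|g\|<3/2$. Claims 6 and 7 therefore give
$$N^{-1}\kappa_N^{1/\beta}\lesssim n(N)\lesssim N^5\kappa_N^{1/(k+1)}$$
for every $\beta>k+1$. Inserting the values of $\kappa_N$ and taking $\beta$ close to $k+1$ proves the theorem. ∎

## 6. The Proof of Theorem 4

We have $f=\operatorname{Re}e^{tX^2}=1+\sum_{m\ge1}c_mY_{2m}$, an orthogonal series with
$$c_m=2^{-1/2}(2t)^m\binom{2m}m^{1/2}\asymp m^{-1/4}2^{-\theta m}.$$
Truncating at $m=M$ gives error $O(2^{-\theta M})$ and uses $O(M^2)$ tanh neurons. This proves the tanh rate.

For ReLU$^k$, take $2^M\asymp n^{k+1}$ and divide the neurons equally among the terms. Since $\kappa_{2m}=2^m$, Claim 6 gives
$$E_n(f)\lesssim2^{-\theta M}+2^{(1-\theta)M}\big((\log n)^6/n\big)^{k+1}=n^{-\theta(k+1)+o(1)}.$$

For the lower bound, fix a small $\varepsilon>0$. Let $g\in\Sigma_n$ satisfy $\|f-g\|\le n^{-\theta(k+1)+\varepsilon}$. By the upper bound and telescoping, $g=\sum_{2^l\le2n}g_l$ with $g_l\in\Sigma_{2^{l+1}}$ and $\|g_l\|\lesssim2^{-l(\theta(k+1)-\varepsilon)}$. Claim 7 with $\beta=k+1+\varepsilon$ gives
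$$|\langle g,Y_{2m}\rangle|\lesssim m^{k+1}2^{-m}\,n^{(1-\theta)(k+1)+2\varepsilon}.$$
Take the least $m$ with $2^{(1-\theta)m}\ge n^{(1-\theta)(k+1)+3\varepsilon}$. For large $n$ we then have $|\langle g,Y_{2m}\rangle|\le c_m/2$. Hence
$$\|f-g\|\ge c_m/2\ge n^{-\theta(k+1)-O(\varepsilon)}.$$

Finally, Claim 7 with $n=k+2$ shows that $|\langle\psi,Y_{2m}\rangle|\lesssim m^{k+1}2^{-m}$ for every atom $\psi$ of norm $1$. This bound passes to their closed convex hull, and the coefficients $c_m$ violate every multiple of it. ∎

## 7. Conclusion

Cancellation inside a shallow ReLU$^k$ network is controlled by its width alone, with critical exponent $k+1$. This yields the $L^2$ approximation classes for every rate on the ball, on polytopes and in Gaussian space, with no restriction on the weights and no interior cutoff. It also shows that changing the activation function can change the required width from linear to exponential, already in two variables.

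Our results have three limits. For a general log-concave measure, we do not know whether the factor $n^\varepsilon$ in Theorem 1 is necessary. The endpoint $\beta=k+1$ is not settled. The constants depend on the dimension, and the argument is specific to $L^2$.
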